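\documentclass[12pt]{amsart}
\usepackage[scale=0.81]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{\Alph{lem}}

\newcommand{\E}{{\rm E}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\pen}{{\rm pen}}
\newcommand{\crit}{{\rm crit}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\begin{document}

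\title[Clustering thresholds for mixture regression]{Clustering thresholds for a sparse low-rank Gaussian mixture regression model with many responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the classes of a finite mixture of multivariate linear regressions can be recovered if the number $q$ of responses may be far larger than the sample size $n$. The regression matrices have rank at most $R$ and use the same $s\le q$ predictors out of $p$. The Gaussian errors have unknown class-dependent covariance matrices bounded by the identity. For Gaussian predictors, a fixed and known number of classes with proportions bounded from below, and $n\gtrsim s\ln(ep/s)$, we prove that the minimax separation $\Delta$ needed for clustering satisfies
$\Delta^4\asymp 1+(q/n)\min\{s,\,R+R^2s/n\}$.
The upper bound comes from an oracle inequality, valid for every design, whose penalty grows like $\sqrt q$. For standard Gaussian predictors, $q\ge n$, and $n\gtrsim\min(p,s^2)$ up to logarithms of $p$ and of the signal size, a polynomial-time procedure succeeds once $\Delta^4\gtrsim R^2q/n$. If also $p\ge R^2$, then, already for two classes, polynomials of logarithmic degree fail below this value, up to a polylogarithmic factor.
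\end{abstract}

\keywords{Clustering; finite mixture regression; low-degree polynomials; minimax separation; oracle inequality; reduced rank}

\maketitle
\tableofcontents

\section{Introduction}

In a finite mixture of multivariate regressions, each of $n$ subjects belongs to one of $K$ hidden classes. The responses $Y_i\in\R^q$ of subject $i$ are linked to the predictors $x_i\in\R^p$ by $Y_i=\beta_{z_i}x_i+\varepsilon_i$, where $z_i$ is the class of the subject. The model is used to group subjects according to the way their responses depend on their predictors. For functional data \cite{procedures}, both $p$ and $q$ can be much larger than $n$.

Two assumptions reduce the number of parameters: only $s$ predictors are relevant, and each matrix $\beta_k$ has rank at most $R$. Bunea et al.\ \cite{Bunea} combined them for a single class. Devijver \cite{Devijver} extended the approach to mixtures and proved an oracle inequality for a penalized maximum likelihood estimator of the conditional density.

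That inequality allows $q$ to exceed $n$, but it gives no information when $q\gg n$. Its loss is bounded, while its remainder is at least of order $q/n$. The difficulty lies in the target: even with known labels, the squared error in estimating a matrix of rank $R$ is at least of order $Rq/n$. The labels themselves, however, form a parameter whose size does not depend on $q$.

This article determines when the labels can be recovered. Let $\Delta^2$ be a lower bound on $\E\|(\beta_k-\beta_l)x\|^2$ for $k\ne l$, the noise having variance at most $1$ in every direction. Suppose that the predictors are Gaussian, that $K$ is fixed and known, that the proportions are bounded from below, and that $s\le q$ and $n\gtrsim s\ln(ep/s)$. We show that, up to constants, clustering with a prescribed small error is possible exactly when $\Delta$ exceeds $\Delta_\star$, where
\begin{equation}\label{threshold}
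\Delta_\star^2=1+\sqrt{\frac{q\,d_\star}{n}},\qquad
d_\star=\min\Bigl\{s,\ R+\frac{R^2s}{n}\Bigr\}.
\end{equation}
There are three regimes: $d_\star$ is of order $R$ if $n\ge Rs$, of order $R^2s/n$ if $R^2\le n\le Rs$, and of order $s$ if $n\le R^2$. In the last one, the rank constraint is of no help. The threshold is attained by a penalized criterion which does not use $s$ or $R$. It needs no bound on the regression matrices, and the covariance matrices of the errors may be full and may differ between classes.

Minimizing this criterion requires an exhaustive search. For standard Gaussian predictors, $q\ge n$, and $n\gtrsim\min(p,s^2)$ up to logarithms, we give a polynomial-time procedure which succeeds when $d_\star$ is replaced by $R^2$ in \eqref{threshold}. When $p\ge R^2$, we prove that polynomials of logarithmic degree cannot do better, up to a polylogarithmic factor. This is evidence that, for $n\ge Rs$, the rank enters the statistical threshold linearly and the computational threshold quadratically.

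The closest results concern mixtures without covariates. For Gaussian location mixtures with a fixed number of classes, the threshold is $\Delta^2\asymp1+\sqrt{q/n}$; see Giraud and Verzelen \cite{GV} and Ndaoud \cite{Ndaoud}. Computational gaps appear there when the number of classes grows \cite{CV,EGV}, whereas ours is present with two classes. Lyu and Xia \cite{LyuXia} cluster noisy copies of low-rank matrices by estimating the centers, and they also find a computational gap. For mixtures of regressions, the algorithmic theory deals mainly with one response; see \cite{Cao,CLS,LiLiang}, and \cite{Arpino} for the sparse case. We are not aware of earlier matching bounds for clustering in the model of \cite{Devijver}.

Several of our tools come from earlier work. The singular vectors on the short side of a rectangular matrix can be estimated when the matrix cannot \cite{CaiZhang}, and this suggests selecting subspaces of $\R^n$ instead of densities. To remove the effect of unequal variances we use the linear system of Hartley et al.\ \cite{HRK}, which also appears in \cite{SCPW}. The second step of our procedure is a variant of the moment descent of Li and Liang \cite{LiLiang}; bounded Gaussian weights are used for a related purpose in \cite{Cao}. The bound for polynomials starts from the cumulant inequality of Schramm and Wein \cite{SW}.

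Section~\ref{sec:2} presents the model and the collection of subspaces. Section~\ref{sec:3} contains the oracle inequality and the minimax threshold. Section~\ref{sec:4} treats the polynomial-time procedure and its limits, and then shows that the usual penalties miss the threshold. The proofs are gathered in the Appendix.

\section{The model and the collection of subspaces}\label{sec:2}

\subsection{Mixture of multivariate regressions}

The labels $z_1,\ldots,z_n$ are independent, independent of the predictors, and equal to $k\in\{1,\ldots,K\}$ with probability $\pi_k$. Given the labels and the predictors,
\[
Y_i=\beta_{z_i}x_i+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N_q(0,\Sigma_{z_i}),
\]
with independent errors. As in \cite{Devijver}, an upper bound on the eigenvalues of the matrices $\Sigma_k$ is given. We rescale so that $\Sigma_k\preceq I_q$, and we assume nothing else about them.

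We store the subjects in rows. Thus $\bX$ is $n\times p$ and $\bY=\bM+\bE$ is $n\times q$, where row $i$ of $\bM$ is $\beta_{z_i}x_i$. The operator and Frobenius norms are written $\|\cdot\|$ and $\|\cdot\|_F$, and $P_W$ is the orthogonal projection on a subspace $W$. We put $a\wedge b=\min(a,b)$.

When the predictors are independent with law $\mathcal N_p(0,\Gamma)$, let $\|\delta\|_\Gamma^2=\tr(\delta\Gamma\delta^\top)$. Fix $K\ge2$ and $\pi_0\in(0,1/K]$. For $\Delta>0$ and integers
\[
1\le R\le s\le p\wedge q,
\]
let $\Theta(s,R,\Delta)$ be the set of parameters such that
\begin{itemize}
\item $\pi_k\ge\pi_0$, $\Sigma_k\preceq I_q$ and $\operatorname{rank}(\beta_k)\le R$ for all $k$;
\item the nonzero columns of all the matrices $\beta_k$ lie in a set $J^\star$ with $|J^\star|\le s$;
\item $\|\beta_k-\beta_l\|_\Gamma\ge\Delta$ for all $k\ne l$.
\end{itemize}
The loss of estimated labels $\hat z\in\{1,\ldots,K\}^n$ is
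\[
\ell(\hat z,z)=\min_\sigma\frac1n\,\bigl|\{i:\sigma(\hat z_i)\ne z_i\}\bigr|,
\]
where $\sigma$ ranges over the permutations of $\{1,\ldots,K\}$.

\subsection{Collection of subspaces}

A model is indexed by $m=(K',z',J,\bR)$. Here $K'\le n$ is a number of classes, $z'\in\{1,\ldots,K'\}^n$ is a labeling, $J$ is a nonempty set of predictors, and $\bR=(R_1,\ldots,R_{K'})$ is a vector of ranks. Let $\cX_k\subset\R^n$ be the span of the columns of $\bX$ indexed by $J$, after the rows with $z'_i\neq k$ have been set to zero. We require $0\le R_k\le\dim\cX_k$.

The model $\cW_m$ consists of the subspaces
\[
W=W_1\oplus\cdots\oplus W_{K'},\qquad W_k\subset\cX_k,\quad\dim W_k=R_k,
\]
whose leverages satisfy
\begin{equation}\label{leverage}
\max_i\,[P_W]_{ii}\le1/10 .
\end{equation}
Such a subspace describes the classes, the relevant predictors and the linear combinations of them which act in each class. It leaves out the loadings on the $q$ responses. Let $\mathcal M$ be the set of indices for which $\cW_m$ is not empty, and put
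\[
r_m=\sum_kR_k,\qquad g_m=|J|\sum_{k:\,R_k<\dim\cX_k}R_k,\qquad
\cC_m=n\ln(2K')+|J|\ln\frac{ep}{|J|}+g_m .
\]
The complexity $\cC_m$ does not depend on $q$. A class of full rank contributes nothing to $g_m$, because there is then only one choice of $W_k$.

\section{Oracle inequality and minimax separation}\label{sec:3}

We first define a contrast suited to unequal covariance matrices. We then state the oracle inequality and the clustering threshold.

\subsection{A weighted residual sum of squares}

The noise contributes $\sum_i(1-[P_W]_{ii})\tr(\Sigma_{z_i})$ to the expectation of $\|(I-P_W)\bY\|_F^2$. This can vary with $W$ by an amount of order $r_mq$, which is much larger than the signal we wish to detect. We remove this variation by weighting the residuals. For $W$ satisfying \eqref{leverage}, let $\lambda\in\R^n$ solve
\[
\sum_{j=1}^n[I-P_W]_{ij}^2\,\lambda_j=1,\qquad i=1,\ldots,n.
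\]
By Lemma~\ref{lem:weights} in the Appendix, the solution is unique and its entries lie in $[6/7,8/7]$. We set
\[
Q_W=(I-P_W)\diag(\lambda)(I-P_W),\qquad \crit(W)=\tr(\bY^\top Q_W\bY).
\]
The diagonal entries of $Q_W$ equal $1$, so the expected contribution of the noise is the same for all $W$.

\subsection{Oracle inequality for an arbitrary design}

The next result is conditional on the predictors and the labels. It does not require the mean to follow a mixture model.

\begin{theo}\label{th:oracle}
There is an absolute constant $\kappa$ with the following property. Let $\bX$ and $\bM$ be arbitrary, and let the rows of $\bE$ be independent centered Gaussian vectors with covariance matrices bounded by $I_q$. Suppose that, for all $m\in\mathcal M$,
\begin{equation}\label{penalty}
\pen(m)\ge\kappa\bigl(\cC_m+\sqrt{q\,r_m\,\cC_m}\bigr).
\end{equation}
Let $\tilde{\mathcal M}\subset\mathcal M$ be any nonempty subcollection, possibly depending on the data, and let $(\hat m,\hat W)$ minimize $\crit(W)+\pen(m)$ over $m\in\tilde{\mathcal M}$ and $W\in\cW_m$. Then, with probability at least $1-e^{-n}$,
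\[
\|(I-P_{\hat W})\bM\|_F^2\le\inf_{m\in\tilde{\mathcal M}}\ \inf_{W\in\cW_m}
\bigl\{3\,\|(I-P_W)\bM\|_F^2+4\,\pen(m)\bigr\}.
\]
\end{theo}

The left-hand side is the part of the signal which the selected classes, predictors and factors cannot explain. The remainder grows like $\sqrt q$, whereas the dimension of the models in \cite{Bunea,Devijver} grows like $q$.

\subsection{The minimax separation}

Our main result is that Theorem~\ref{th:oracle} leads to the smallest separation at which any method can cluster, up to a constant.

\begin{theo}\label{th:minimax}
Fix $K\ge2$, $\pi_0\in(0,1/K]$ and $\epsilon\in(0,1)$. There are constants $c_0,C_0>0$, depending only on these three numbers, with the following properties. Let the predictors be independent with law $\mathcal N_p(0,\Gamma)$, let $1\le R\le s\le p\wedge q$ and $n\ge C_0\,s\ln(ep/s)$, and define $\Delta_\star$ by \eqref{threshold}.
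\begin{itemize}
\item[a)] Let $\hat z$ be the labeling selected in Theorem~\ref{th:oracle}, with equality in \eqref{penalty}, among all models with $K'=K$ and $C_0|J|\ln(ep/|J|)\le n$. If $\Delta\ge C_0\Delta_\star$, then
\[
\sup_{\Theta(s,R,\Delta)}\E\,\ell(\hat z,z)\le\epsilon .
\]
\item[b)] If $\Gamma$ has rank at least $s$ and $\Delta\le c_0\Delta_\star$, then every estimator $\hat z$ satisfies
\[
\sup_{\Theta(s,R,\Delta)}\E\,\ell(\hat z,z)\ge\frac1K-\epsilon .
\]
\end{itemize}
\end{theo}

For two classes, part b) says that no method improves on random guessing by more than $\epsilon$. It holds even when $J^\star$, the proportions and the covariance matrices are known. Under the assumptions of the theorem, not knowing them therefore costs only a constant factor. Part a) places no condition on $\Gamma$.

The two terms of $d_\star$ come from two models which both contain the truth. The model with the true ranks has a small dimension $r_m$, but its factors must be searched for. The model with full ranks has a larger dimension and needs no such search. When $R^2$ is much larger than $n$, the second model has the smaller penalty.

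\section{A polynomial-time procedure}\label{sec:4}

In Sections~\ref{sec:steps} and~\ref{sec:comp}, the predictors are independent with law $\mathcal N_p(0,I_p)$. As in \cite{Devijver}, we are given a bound $A_\sigma\ge2$ on the singular values of the matrices $\beta_k$. It enters only through its logarithm.

\subsection{The three steps}\label{sec:steps}

The procedure uses $K,\pi_0,s,R,A_\sigma$ and the target error $\epsilon$. We set aside three disjoint pilot samples of size $n_0=\lfloor\epsilon n/12\rfloor$, whose subjects receive arbitrary labels.

\medskip
\paragraph{A) Reduction to one response}
Let $\bY_1$ and $\bY_2$ be the response matrices of the first two pilot samples. Let $\hat P$ project on the $KR$ leading left singular vectors of $\bY_1\bY_2^\top$, and let $\hat\Pi$ project on the column space of $\bY_1^\top\hat P$. Draw $g\sim\mathcal N_q(0,I_q)$, set $b=\hat\Pi g/\|\hat\Pi g\|$, and replace each remaining response by $y_i=\langle b,Y_i\rangle$.

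\medskip
\paragraph{B) Search for the regression vectors}
Cut the third pilot sample into $2\lceil\log_2A_\sigma\rceil$ batches of equal size, discarding the remainder. Put $\eta=\pi_0^3/8100$ and
\[
w_{v,\rho}(x,y)=\exp\{-(y-\langle v,x\rangle)^2/(2\rho^2)\}.
\]
Start from $\rho=A_\sigma$ and the list $\mathcal L=\{0\}\subset\R^p$. As long as $\rho\ge18/\pi_0$, set $\rho'=\pi_0\rho/18$ and run the following round on two new batches.
\begin{itemize}
\item[(i)] For $v\in\mathcal L$, let $\hat H_v$ be the average of $w_{v,\rho}(x,y)(I_p-xx^\top)$ over the first batch. If $s^2<p$, set to zero its entries of absolute value at most $\eta/(2s)$. Let $F_v$ be spanned by those of its $K$ leading eigenvectors whose eigenvalue exceeds $\eta$. The candidates are the points $v+f$, where $f$ runs over a grid which is a $\sqrt\eta\,\rho$-net of the ball of radius $\rho$ in $F_v$.
\item[(ii)] Keep the candidates $v'$ for which the average of $w_{v',\rho'}$ over the second batch is at least $3\pi_0/8$. Form the new list $\mathcal L$ by choosing greedily among them points at mutual distances larger than $8\rho'/\pi_0$, stopping at $K$ points. Then halve $\rho$.
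\end{itemize}

\medskip
\paragraph{C) Assignment}
Give each remaining subject the label of an element $v\in\mathcal L$ which minimizes $|y_i-\langle v,x_i\rangle|$. If some step is undefined, return arbitrary labels.

\subsection{Guarantee and lower bound for low-degree polynomials}\label{sec:comp}

For fixed $K$ and $\pi_0$, each round has a bounded number of candidates. The running time is therefore polynomial in $n$, $p$, $q$ and $\ln A_\sigma$.

\begin{theo}\label{th:algo}
Fix $K$, $\pi_0$ and $\epsilon$. There is a constant $C_1$, depending only on them, such that if $\Gamma=I_p$,
\[
n\ge C_1(p\wedge s^2)\ln^2(pA_\sigma)\qquad\text{and}\qquad
\Delta^2\ge C_1R\bigl(1+\sqrt{q/n}\bigr),
\]
then the procedure satisfies $\E\,\ell(\hat z,z)\le\epsilon$ for every parameter of $\Theta(s,R,\Delta)$ with $\max_k\|\beta_k\|\le A_\sigma$.
\end{theo}

For $q\ge n$, the condition reads $\Delta^4\gtrsim R^2q/n$. When $n\ge Rs$, this exceeds $\Delta_\star^4$ by a factor of order $R$. To examine whether the factor can be avoided, take two equally likely classes coded by $\zeta_i\in\{-1,1\}$, with $\Sigma_1=\Sigma_2=I_q$ and $\beta_1=-\beta_2=\beta$, where
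\begin{equation}\label{prior}
\beta_{aj}=\gamma B_j\sum_{r=1}^RU_{ar}V_{jr},\qquad\gamma^2=\frac{2\Delta^2}{qsR}.
\end{equation}
The $U_{ar}$ and $V_{jr}$ are uniform signs and the $B_j$ are Bernoulli variables of mean $s/(2p)$, all independent. With probability at least $1-13/s$, this parameter belongs to $\Theta(s,R,\Delta)$ and $\|\beta\|\le2\Delta$; see Part~D of the Appendix. The product $\zeta_1\zeta_2$ tells whether the first two subjects share a class, and the trivial estimator $0$ has mean squared error $1$.

\begin{theo}\label{th:lowdeg}
There is an absolute constant $C$ with the following property. Let $n\ge2$, $L\ge1$, $R\le s\le p\wedge q$ and $\Gamma=I_p$, and draw $\beta$ from \eqref{prior}. Suppose that one of the following holds:
\begin{itemize}
\item[a)] $\Delta^4\le(2L)^{-C}\,(q/n)\min(R^2,p,n)$;
\item[b)] $\Delta^4\le R^2q/n$ and $(2L)^C\le\min(s/R,\ p/R^2,\ n/R^2)$.
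\end{itemize}
Then every polynomial $f$ of degree at most $L$ in $\bY$, with coefficients which are arbitrary measurable functions of $\bX$, satisfies
\[
\E\,(f-\zeta_1\zeta_2)^2\ge1-1/n .
\]
\end{theo}

Suppose that $q\ge n$, that $p\ge R^2$, and that $n$ satisfies the condition of Theorem~\ref{th:algo}. Then a) matches that theorem up to a power of the degree. When $s/R$, $p/R^2$ and $n/R^2$ are large, b) matches it up to a constant, for all degrees up to a small power of these ratios. The boundary in b) is the point where $n\Delta^2/R$, the typical squared singular value of $\bM$, reaches the threshold $\sqrt{nq}$ of principal component analysis \cite{BBP}.

Failure of low-degree polynomials is a standard form of evidence for computational hardness \cite{SW}. It is not a proof that all polynomial-time algorithms fail. We also do not give a procedure matching a) when $p<R^2$.

\subsection{Penalties proportional to the dimension}

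AIC, BIC and the slope heuristic \cite{BirgeMassart}, which is used in \cite{procedures,Devijver}, subtract a multiple of the dimension from the log-likelihood. Consider the favorable case where $\Sigma_k=I_q$ is known. The mixtures with $K'$ classes, predictors in $J$ and ranks $1\le R_k\le|J|\wedge q$ then form a model of dimension
\[
D=\sum_kR_k(|J|+q-R_k)+K'-1 .
\]

\begin{prop}\label{prop:dim}
Assume that $\Sigma_k=I_q$. Select a model by maximizing the maximal log-likelihood minus $aD$, over any collection which contains a model with one class and one nonzero predictor. For every $a_0>1/2$ there is $c>0$ such that, if $a\ge a_0$, $n\le cq$ and $\|\bM\|^2\le cq$, then the selected model has a single class with probability at least $1-2e^{-n/2}$, given the predictors and the labels.
\end{prop}

For example, let $\beta_1=-\beta_2$ have $R$ equal singular values, and let $\Gamma=I_p$, $n\ge Rs$ and $q\gg n$. Then $\|\bM\|^2$ is of order $n\Delta^2/R$. These criteria return one class until $\Delta^2$ is of order $Rq/n$, while $\Delta_\star^2$ is of order $\sqrt{Rq/n}$.

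\section*{Appendix}

Parts A to E prove the five results in the order in which they were stated. The letters $c$ and $C$ denote positive constants which may change from line to line. They are absolute in Part~A, and may depend on $K,\pi_0,\epsilon$ in Parts~B and~C. We use the usual concentration bounds for Gaussian matrices, sample covariance matrices and Vapnik--Chervonenkis classes as found in \cite{BLM,Vershynin}.

\head{A. Proof of Theorem~\ref{th:oracle}}

\head{A.1 The weights.}

\begin{lem}\label{lem:weights}
Let $W$ satisfy \eqref{leverage} and have dimension $r$. Then $\lambda$ is well defined, $\|\lambda-\mathbf 1\|_\infty\le1/7$, the diagonal entries of $Q_W$ equal $1$, and
\[
\|Q_W-I\|\le1,\qquad\|Q_W-I\|_F\le2\sqrt r .
\]
If $W'$ also satisfies \eqref{leverage}, then $\|Q_W-Q_{W'}\|\le6\|P_W-P_{W'}\|$, and the same holds in Frobenius norm.
\end{lem}

\begin{proof}
Write $N=I-P_W$, $h_i=[P_W]_{ii}$, $H_{ij}=N_{ij}^2$ and $\Lambda=\diag(\lambda)$. We have $H_{ii}=(1-h_i)^2$ and $\sum_{j\ne i}H_{ij}=h_i(1-h_i)$. The symmetric matrix $I-H$ thus has absolute row sums at most $3/10$, and $H^{-1}$ has norm at most $10/7$ on both $\ell_\infty$ and $\ell_2$.

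Since $H\mathbf 1=\mathbf 1-h$, we get $\lambda=\mathbf 1+H^{-1}h$. Hence $\|\lambda-\mathbf 1\|_\infty\le1/7$ and $\|\lambda-\mathbf 1\|_2\le\sqrt r$. The diagonal of $Q_W$ is $H\lambda=\mathbf 1$. The two bounds on $Q_W-I=-P_W+N(\Lambda-I)N$ follow, because the two terms act on orthogonal subspaces.

With primes for $W'$, put $G=N'\Lambda'N'-N\Lambda'N$. In either norm, $G$ is at most $16/7$ times $P_W-P_{W'}$. The vector $H(\lambda-\lambda')=(H'-H)\lambda'$ is the diagonal of $G$. So $Q_W-Q_{W'}=N(\Lambda-\Lambda')N-G$ has norm at most $17/7$ times that of $G$.
\end{proof}

\head{A.2 Uniform deviations.}
We use the following consequence of \cite[Theorem~3.5]{Dirksen} and of the entropy bound for the chaining functionals. Let $(T,d)$ have diameter at most $3$ and covering numbers at most $(C/u)^{g}$ for $0<u\le1$. Let $(Z_t)_{t\in T}$ be a separable process such that, for all $x>0$, each of the events
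\[
|Z_t|>a\sqrt x+bx,\qquad|Z_t-Z_{t'}|>d(t,t')(a\sqrt x+bx)
\]
has probability at most $2e^{-x}$. Then, for $x\ge1$, with probability at least $1-3e^{-x}$,
\begin{equation}\label{chaining}
\sup_t|Z_t|\le C\bigl\{a\sqrt{g+x}+b(g+x)\bigr\}.
\end{equation}

Fix $m$ and put $F(W)=(I-P_W)\bM$. We have
\begin{equation}\label{expand}
\crit(W)-\|\bE\|_F^2=\tr(\bM^\top Q_W\bM)+2\langle Q_W\bM,\bE\rangle+\langle Q_W-I,\bE\bE^\top\rangle .
\end{equation}
The first term on the right lies between $6/7$ and $8/7$ times $\|F(W)\|_F^2$.

\step{Step 1: The quadratic term.}
Let $B$ be symmetric with zero diagonal. Then $\langle B,\bE\bE^\top\rangle$ is a centered quadratic form in independent standard Gaussian variables. Its matrix has operator norm at most $\|B\|$ and Frobenius norm at most $\sqrt q\,\|B\|_F$. Hence, by \cite[Example~2.12]{BLM},
\[
\Pr\bigl\{|\langle B,\bE\bE^\top\rangle|>2\sqrt{qx}\,\|B\|_F+2x\|B\|\bigr\}\le2e^{-x}.
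\]
This applies to $Q_W-I$ and to $Q_W-Q_{W'}$.

The spaces $\cX_k$ are orthogonal, so $\|P_W-P_{W'}\|=\max_k\|P_{W_k}-P_{W'_k}\|$. An orthonormal basis of $W_k$ is a point of the unit ball, for the operator norm, of a space of dimension at most $|J|R_k$. By the volume bound, the covering numbers of $\cW_m$ for the distance $\|P_W-P_{W'}\|$ are at most $(C/u)^{g_m}$. Moreover $\|P_W-P_{W'}\|_F\le\sqrt{2r_m}\,\|P_W-P_{W'}\|$. Lemma~\ref{lem:weights} and \eqref{chaining} give, with probability at least $1-3e^{-6\cC_m}$,
\[
\sup_{W\in\cW_m}|\langle Q_W-I,\bE\bE^\top\rangle|\le C\bigl(\cC_m+\sqrt{qr_m\cC_m}\bigr).
\]

\step{Step 2: The linear term.}
For $\rho>0$, let $T_\rho=\{W\in\cW_m:\|F(W)\|_F\le\rho\}$. If this set is not empty, fix $W^0$ in it. For $W\in T_\rho$,
\[
F(W)-F(W^0)=\sum_k(P_{W^0_k}-P_{W_k})P_{\cX_k}\bM .
\]
The terms are orthogonal, and the $k$th one vanishes if $R_k=\dim\cX_k$. Otherwise it has rank at most $2R_k$, its columns lie in $\cX_k$, and its rows lie in the row space of $P_{\cX_k}\bM$. Both spaces have dimension at most $|J|$. In fixed orthonormal bases, the term can therefore be written $A_kB_k^\top$ with matrices of size $|J|\times2R_k$, where $\max_k\|A_k\|\le1$ and $\sum_k\|B_k\|_F^2\le4\rho^2$.

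Covering these two balls shows that $F(T_\rho)$ is covered by $(C/u)^{4g_m}$ Frobenius balls of radius $u\rho$. Since $Q_W\bM=Q_WF(W)$, we have on $T_\rho$
\[
\|Q_W\bM-Q_{W'}\bM\|_F\le6\rho\,\|P_W-P_{W'}\|+\tfrac87\|F(W)-F(W')\|_F .
\]
So the set $\{Q_W\bM/\rho:W\in T_\rho\}$ has covering numbers at most $(C/u)^{5g_m}$.

The variable $\langle A,\bE\rangle$ is Gaussian with variance at most $\|A\|_F^2$. Apply \eqref{chaining} with $\rho_j=2^j\sqrt{\cC_m}$ and $x=6\cC_m+j$, for $j\ge0$. With probability at least $1-5e^{-6\cC_m}$, for all $j$,
\[
\sup_{W\in T_{\rho_j}}|\langle Q_W\bM,\bE\rangle|\le C2^j\sqrt{1+j}\;\cC_m\le(4^j/32+C)\,\cC_m .
\]
The smallest $j$ with $W\in T_{\rho_j}$ satisfies $4^j\cC_m\le\cC_m+4\|F(W)\|_F^2$. Therefore
\[
2|\langle Q_W\bM,\bE\rangle|\le\tfrac14\|F(W)\|_F^2+C\cC_m\qquad\text{for all }W\in\cW_m .
\]

\head{A.3 Summation over the models.}
Given $K'$, there are $(K')^n$ labelings and at most $4^n$ vectors of ranks. Thus
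\[
8\sum_{m}e^{-6\cC_m}\le8\cdot16^{-n}\sum_{K'\ge1}(K')^{-5n}\sum_{d\ge1}e^{-5d}\le e^{-n}.
\]
By \eqref{expand}, if $\kappa$ is large enough, then with probability at least $1-e^{-n}$, for all $m\in\mathcal M$ and $W\in\cW_m$,
\[
\tfrac12\|F(W)\|_F^2\le\crit(W)+\pen(m)-\|\bE\|_F^2\le\tfrac32\|F(W)\|_F^2+2\,\pen(m).
\]
We conclude by using the left inequality at $(\hat m,\hat W)$ and the right one at any competitor. \qed

\head{B. Proof of Theorem~\ref{th:minimax}}

\head{B.1 Upper bound.}
Let $\bar s\ge s$ be the largest size of $J$ allowed, and let $\alpha=\epsilon\pi_0/(2K^2)$. If $C_0$ is large, the following three properties hold with probability at least $1-Cne^{-cn}$.

First, each true class $k$ has $n_k\ge\pi_0n/2$ members.

Second, the space $W^{\rm full}=\bigoplus_k\cX_k$ built from $z$ and $J^\star$ satisfies \eqref{leverage}. Indeed, given the labels, $\cX_k$ is a uniformly distributed subspace of $\R^{n_k}$ of some dimension $d\le s\le n_k/20$. Each leverage has law ${\rm Beta}\{d/2,(n_k-d)/2\}$ and exceeds $1/10$ with probability at most $2e^{-cn_k}$.

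Third, for every $v$ with at most $2\bar s$ nonzero entries, at most $\alpha n/2$ indices satisfy $|\langle v,x_i\rangle|<(\alpha/4)(v^\top\Gamma v)^{1/2}$. Indeed, each such slab has probability at most $\alpha/4$. For a given support, the slabs form a class of Vapnik--Chervonenkis dimension $O(\bar s)$, and at most $(ep/\bar s)^{2\bar s}$ supports need to be considered. The empirical frequencies are thus uniformly within $\alpha/4$ of the probabilities.

Apply the third property to each row of a matrix $\delta$ with at most $2\bar s$ nonzero columns. This gives
\begin{equation}\label{smallball}
\sum_{i\in I}\|\delta x_i\|^2\ge\frac{\alpha^3n}{32}\,\|\delta\|_\Gamma^2\qquad\text{whenever }|I|\ge\alpha n .
\end{equation}

Let $W^{\rm low}\subset W^{\rm full}$ be the direct sum over $k$ of the column spaces of $\bX\beta_k^\top$, each restricted to the rows of class $k$. Both subspaces satisfy \eqref{leverage} and contain the columns of $\bM$. For $W^{\rm full}$ we have $r_m\le Ks$ and $\cC_m\le Cn$. For $W^{\rm low}$ we have $r_m\le KR$ and $\cC_m\le C(n+Rs)$. Since $s\le q$, we have $Rs\le\sqrt{qR^2s}$, so the smaller of the two penalties is at most $Cn\Delta_\star^2$. On the event of Theorem~\ref{th:oracle},
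\[
\|(I-P_{\hat W})\bM\|_F^2\le Cn\Delta_\star^2 .
\]

Row $i$ of $P_{\hat W}\bM$ has the form $\beta'_{\hat z_i}x_i$, where the nonzero columns of $\beta'_1,\ldots,\beta'_K$ lie in the selected set of predictors. Call a pair $(k,l)$ large if at least $\alpha n$ subjects have $z_i=k$ and $\hat z_i=l$. For a large pair, \eqref{smallball} gives $\|\beta_k-\beta'_l\|_\Gamma\le C\Delta_\star<\Delta/2$, provided that $C_0$ is large.

Each $l$ thus belongs to at most one large pair. Each $k$ belongs to at least one, because $n_k\ge K\alpha n$. The large pairs therefore form the graph of a permutation, and $\ell(\hat z,z)\le K^2\alpha\le\epsilon/2$. Since $n\ge C_0$, the excluded events have probability at most $\epsilon/2$ when $C_0$ is large. \qed

\head{B.2 Lower bound.}

\begin{lem}\label{lem:haar}
Let $V$ be uniform on the $d\times R$ matrices with orthonormal columns. Then $\E\,e^{\langle B,V\rangle}\le\exp\{3\|B\|_F^2/(2d)\}$ for every matrix $B$.
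\end{lem}

\begin{proof}
Write a standard Gaussian $d\times R$ matrix as $G=V(G^\top G)^{1/2}$. The two factors are independent, and $\E(G^\top G)^{1/2}=\mu I_R$ for some $\mu$. We have $\E\tr(G^\top G)=dR$ and $\E\tr\{(G^\top G)^2\}=dR(d+R+1)$, so H\"older's inequality gives $\mu^2\ge d^2/(d+R+1)\ge d/3$. Apply Jensen's inequality to $V=\E(G\mid V)/\mu$.
\end{proof}

\step{Step 1: The prior.}
Choose $J^\star$ of size $s$ such that the corresponding principal submatrix of $\Gamma$ is invertible. After a linear change of these $s$ coordinates, we may assume that they are standard Gaussian. We identify each regression matrix with its $q\times s$ block on $J^\star$. Take $\pi_k=1/K$, $\Sigma_k=I_q$, and
\[
\beta_1=-\beta_2=\lambda UV^\top,\qquad\lambda^2=\frac{\Delta^2}{4R},\qquad\beta_k=k\Delta\,e_1e_1^\top\quad(k\ge3).
\]
Here $U$ is $q\times R$ and $V$ is $s\times R$, both with orthonormal columns. The matrix $U$ is uniform. The matrix $V$ will be either fixed, or uniform and independent of $U$. These parameters always belong to $\Theta(s,R,\Delta)$.

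We condition on $\bX$, on the set $I=\{i:z_i\le2\}$ and on the labels outside $I$. Let $S=\sum_{i\in I}x_{i,J^\star}x_{i,J^\star}^\top$. Since $s\le n$, we have $\|S\|\le9n$ except with probability $e^{-n/2}$. We assume this bound in Step~2.

\step{Step 2: The information on the labels.}
Let $\mathcal I$ be the mutual information between $(z_i)_{i\in I}$ and $\bY$. The rows outside $I$ play no role. Let $P_z$ be the law of the rows in $I$ given their labels, and let $P_0$ be the standard Gaussian law. With an independent copy $(U',V')$ of $(U,V)$,
\begin{equation}\label{info}
\mathcal I\le\max_z\KL(P_z,P_0)\le\max_z\ln\int\frac{dP_z}{dP_0}\,dP_z
=\ln\E\exp\{\lambda^2\tr(UV^\top SV'U'^\top)\}.
\end{equation}
The exponent is at most $9n\Delta^2/4$, and so is $\mathcal I$. Next, Lemma~\ref{lem:haar} applied to $U$ gives
\[
\mathcal I\le\ln\E\exp\bigl(t\|V^\top SV'\|_F^2\bigr),\qquad t=\frac{3\lambda^4}{2q}.
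\]
If $V$ is fixed, this yields $\mathcal I\le81tRn^2\le8n^2\Delta^4/(qR)$.

If $V$ is uniform, let $G$ be an independent standard Gaussian $R\times R$ matrix. Lemma~\ref{lem:haar} applied to $V$ gives
\[
\E\,e^{t\|V^\top SV'\|_F^2}=\E\,e^{\sqrt{2t}\,\langle V,SV'G\rangle}
\le\E\,e^{243\,tn^2\|G\|_F^2/s}\le(1-u)^{-R^2/2},\qquad u=\frac{46\,n^2\Delta^4}{R^2qs},
\]
provided that $u<1$. When $u\le1/2$, we obtain $\mathcal I\le R^2u=46n^2\Delta^4/(qs)$.

Now $d_\star\le R+\min(s,R^2s/n)$. So $\Delta\le c_0\Delta_\star$ implies at least one of
\[
\Delta^2\le3c_0^2,\qquad\Delta^4\le9c_0^4\,\frac{qR}{n},\qquad
\Delta^4\le9c_0^4\,\frac qn\min\Bigl(s,\frac{R^2s}{n}\Bigr).
\]
In each case, one of the three bounds gives $\mathcal I\le\epsilon^2n/4$ when $c_0$ is small.

\step{Step 3: The loss.}
Let $Z=\max_\sigma|\{i\in I:\sigma(\hat z_i)=z_i\}|-|I|/2$. If $\hat z$ were independent of the labels in $I$, Hoeffding's lemma would give $\E\,e^{vZ}\le K!\,e^{v^2n/8}$ for $v>0$. The variational formula for the Kullback--Leibler divergence then gives, under the true law,
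\[
\E Z\le\inf_{v>0}\Bigl(\frac{\mathcal I+\ln K!}{v}+\frac{vn}8\Bigr)=\sqrt{n(\mathcal I+\ln K!)/2}.
\]
Finally, $n\,\ell(\hat z,z)\ge|I|/2-Z$ and $\E|I|=2n/K$. The Bayes risk is thus at least
\[
\frac1K-\sqrt{\frac{\epsilon^2}8+\frac{\ln K!}{2n}}-e^{-n/2},
\]
which exceeds $1/K-\epsilon$ for $n\ge C_0$ and $C_0$ large. \qed

\head{C. Proof of Theorem~\ref{th:algo}}

\head{C.1 Reduction to one response.}
Put $\theta_k=\beta_k^\top b$. We show that, for any constant $A$, if $C_1$ is large, then
\begin{equation}\label{scalarsep}
\min_{k\ne l}\|\theta_k-\theta_l\|\ge A
\end{equation}
with probability at least $1-\epsilon/4$.

Let $\Pi$ project on the sum $\mathcal U$ of the column spaces of the $\beta_k$, which has dimension at most $KR$. For $j=1,2$, let $L_j=\bY_j\Pi$ and let $\bE_j$ be the noise in $\bY_j$. Put
\[
S=\sum_k\pi_k(\beta_k\beta_k^\top+\Pi\Sigma_k\Pi),\qquad\omega=C(1+q/n_0),\qquad\nu=Cn_0\sqrt\omega .
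\]
With probability at least $1-Ce^{-cn_0}$, for $j=1,2$,
\[
\tfrac14S\preceq L_j^\top L_j/n_0\preceq4S,\qquad\|\bE_j\|^2\le n_0\omega,\qquad
\|\bE_1(I-\Pi)\bE_2^\top\|\le\nu .
\]
The first property follows by comparing sample and population covariance matrices within each class, since $n_0\ge CR$. For the last one, condition on $\bE_2$ and on the labels. The $n_0\times n_0$ matrix then has independent Gaussian rows with covariance matrices bounded by $\|\bE_2\|^2I$.

\step{Step 1: What $\hat P$ leaves out.}
We have $\bY_1\bY_2^\top=L_1L_2^\top+\bE_1(I-\Pi)\bE_2^\top$, and the first term has rank at most $KR$. Hence $\|(I-\hat P)L_1L_2^\top\|\le2\nu$. Since $L_1^\top L_1\preceq16L_2^\top L_2$,
\[
\|(I-\hat P)L_1\|^2\le\|(I-\hat P)L_1L_1^\top\|\le8\nu .
\]
Set $\hat S=L_1^\top\hat PL_1/n_0$ and $\tau=8\nu/n_0$. For $\delta=\beta_k-\beta_l$ with $k\neq l$, it follows that
\begin{equation}\label{dominate}
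\delta\delta^\top\preceq(2/\pi_0)S\preceq(8/\pi_0)(\hat S+\tau I).
\end{equation}

\step{Step 2: What $\hat\Pi$ retains.}
Let $B=\bY_1^\top\hat P$ and $B_0=\Pi B$. Then $B_0B_0^\top=n_0\hat S$ and $B^\top B\preceq B_0^\top B_0+n_0\omega I$. Consequently $\hat\Pi\succeq B(B_0^\top B_0+n_0\omega I)^{-1}B^\top$. For $u\in\mathcal U$ we have $B^\top u=B_0^\top u$, and so
\begin{equation}\label{retain}
\|\hat\Pi u\|^2\ge u^\top\hat S(\hat S+\omega I)^{-1}u .
\end{equation}

Put $t=\pi_0\Delta^2/(128R)$. By choosing $C_1$ large we make $t/\sqrt\omega$ as large as we wish, and in particular $t\ge\tau$. Let $u$ be a left singular vector of $\delta$ with squared singular value at least $\Delta^2/(4R)$. Then \eqref{dominate} gives $u^\top(\hat S+\tau I)^{-1}u\le1/(4t)$. By Markov's inequality, at least half of the squared norm of $u$ lies on eigenvalues of $\hat S$ which are at least $2t-\tau\ge t$. So \eqref{retain} gives $\|\hat\Pi u\|^2\ge t/\{2(t+\omega)\}$.

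As $\delta$ has rank at most $2R$, the squared singular values just considered sum to at least $\Delta^2/2$. Therefore
\[
\|\hat\Pi\delta\|_F^2\ge\frac{\Delta^2t}{4(t+\omega)}\ge\frac{Rt^2}{t+\omega}.
\]

\step{Step 3: The random direction.}
For any nonzero matrix $T$ and $v>0$, we have $\Pr(\|Tg\|^2\le v\|T\|_F^2)\le\sqrt{ev}$. This follows from Markov's inequality and $\E\exp\{-\|Tg\|^2/(2v\|T\|_F^2)\}\le(1+1/v)^{-1/2}$. Also $\E\|\hat\Pi g\|^2\le KR$. Thus, with probability at least $1-\epsilon/8$ over $g$, all pairs satisfy
\[
\|\theta_k-\theta_l\|^2=\frac{\|\delta^\top\hat\Pi g\|^2}{\|\hat\Pi g\|^2}\ge\frac{c\,t^2}{t+\omega}.
\]
Since $\omega\ge1$, the right-hand side is large when $t/\sqrt\omega$ is large. This proves \eqref{scalarsep}.

\head{C.2 Search for the regression vectors.}
Given $b$, the other observations follow a mixture of scalar Gaussian regressions. Its vectors $\theta_k$ are supported on $J^\star$ and satisfy $\|\theta_k\|\le A_\sigma$, and its noise variances $\sigma_k^2$ are at most $1$. For $v\in\R^p$, put $d_k=\theta_k-v$ and $a_k=1+(\|d_k\|^2+\sigma_k^2)/\rho^2$. A Gaussian integration, and two integrations by parts in $x$, give
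\begin{equation}\label{moments}
\E\,w_{v,\rho}=\sum_k\pi_ka_k^{-1/2},\qquad
H_v:=\E\{w_{v,\rho}(I_p-xx^\top)\}=\sum_k\pi_ka_k^{-3/2}\,\frac{d_kd_k^\top}{\rho^2}.
\end{equation}

We prove by induction that every $\theta_k$ is within $\rho$ of a point of $\mathcal L$ and that, if $s^2<p$, all points of $\mathcal L$ are supported on $J^\star$. This is true at the start.

Each round uses new batches and a bounded number of points, and $0\le w_{v,\rho}\le1$. We apply Bernstein's inequality, together with a net of the sphere when $s^2\ge p$. By the assumption on $n$, with probability at least $1-\epsilon/4$ the following holds in all rounds. The averages in (ii) are within $\pi_0/8$ of their means. The matrix averages in (i) are within $\eta$ of $H_v$ in operator norm if $s^2\ge p$, and within $\eta/(2s)$ in every entry if $s^2<p$.

In the latter case $H_v$ is supported on $J^\star\times J^\star$. So is the thresholded matrix, and its entries are within $\eta/s$ of those of $H_v$. In particular the candidates are supported on $J^\star$. In both cases, $\|\hat H_v-H_v\|\le\eta$.

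Let $\|\theta_k-v\|\le\rho$ with $v\in\mathcal L$. Then $a_k\le3$, so $H_v\succeq\pi_0d_kd_k^\top/(6\rho^2)$. Since $H_v$ has rank at most $K$, the matrix $\hat H_v$ has at most $K$ eigenvalues above $\eta$. Every unit vector $u$ orthogonal to $F_v$ thus satisfies $u^\top H_vu\le2\eta$, and $d_k$ is within $\rho\sqrt{12\eta/\pi_0}$ of $F_v$. Some candidate is therefore within $5\rho\sqrt{\eta/\pi_0}=\rho'$ of $\theta_k$.

As $\rho'\ge1$, the mean of $w_{v',\rho'}$ at this candidate is at least $\pi_0/\sqrt3$, so the candidate is kept. Conversely, a kept candidate has mean at least $\pi_0/4$. By \eqref{moments}, it lies within $4\rho'/\pi_0$ of some $\theta_l$. A set of kept candidates at mutual distances larger than $8\rho'/\pi_0$ thus has at most $K$ points, and the new list is a maximal such set. Each $\theta_k$ is within $\rho'+8\rho'/\pi_0\le\rho/2$ of it, which completes the induction.

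\head{C.3 Assignment.}
Let $A_0=1+18/\pi_0$ and take $A>2A_0$ in \eqref{scalarsep}. The final list consists of $K$ points, which we number so that $\|v_k-\theta_k\|\le18/\pi_0$. For a remaining subject of class $k$, the residual $y-\langle v_k,x\rangle$ is centered Gaussian with standard deviation at most $A_0$. The other residuals are centered Gaussian with standard deviation at least $A-A_0$. For any $T>0$, the probability of a wrong label is at most $A_0^2/T^2+KT/(A-A_0)$. This is at most $\epsilon/4$ for suitable constants $T$ and $A$. The pilot samples add at most $\epsilon/4$ to the loss, and the excluded events have probability at most $\epsilon/2$. \qed

\head{D. Proof of Theorem~\ref{th:lowdeg}}

\medskip
We first check the claim made after \eqref{prior}. Given $U$, the variable $\|\beta\|_F^2$ is a sum of independent terms, with mean $\Delta^2$ and variance at most $6\Delta^4/s$. So $\Delta/2\le\|\beta\|_F\le2\Delta$ except with probability $11/s$. Chebyshev's inequality also gives $\Pr(\sum_jB_j>s)\le2/s$.

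\step{Step 1: Reduction to cumulants.}
Theorem~2.2 of \cite{SW} concerns a random signal observed in independent standard Gaussian noise. For a scalar target $\xi_0$ and a polynomial $f$ of degree at most $L$, it states that $(\E f\xi_0)^2\le\E f^2\sum_{|\alpha|\le L}\kappa_\alpha^2/\alpha!$. Here $\kappa_\alpha$ is the joint cumulant of $\xi_0$ and of the entries of the signal, taken with multiplicities $\alpha$.

We apply it given $\bX$, with $\xi_0=\zeta_1\zeta_2$, and then use the Cauchy--Schwarz inequality in $\bX$. This gives $\E(f-\xi_0)^2\ge1-\mathcal T$, where
\[
\mathcal T=\sum_{N=1}^L\frac1{N!}\sum_{i,a}\E\,\cum(\xi_0,\bM_{i_1a_1},\ldots,\bM_{i_Na_N}\mid\bX)^2
\]
and $i,a$ range over sequences of length $N$. We must show that $\mathcal T\le1/n$.

We call $t\in\{1,\ldots,N\}$ a slot. For further sequences $j$ and $r$, put
\[
\xi_t=\zeta_{i_t}B_{j_t}V_{j_tr_t}U_{a_tr_t},\qquad\kappa(i,a,j,r)=\cum(\xi_0,\xi_1,\ldots,\xi_N).
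\]
By multilinearity, the inner sum in $\mathcal T$ equals
\begin{equation}\label{bigsum}
\gamma^{2N}\sum_{i,a,j,r,j',r'}\E\Bigl(\prod_{t=1}^Nx_{i_tj_t}x_{i_tj'_t}\Bigr)\,\kappa(i,a,j,r)\,\kappa(i,a,j',r').
\end{equation}
A nonzero term has the following properties, and the same ones with $(j',r')$ in place of $(j,r)$.
\begin{itemize}
\item[(P1)] Each sign $\zeta_i$, $V_{jr}$, $U_{ar}$ occurs an even number of times in $\xi_0\xi_1\cdots\xi_N$. Otherwise, flipping it changes the sign of the cumulant.
\item[(P2)] The graph on $\xi_0,\ldots,\xi_N$ which joins two variables having a common factor is connected. Otherwise, the variables split into two independent groups.
\item[(P3)] Each entry of $\bX$ occurs an even number of times in the product in \eqref{bigsum}.
\end{itemize}

By (P1), $N=2h$ is even. Every value of $a$, $j$, $r$, $j'$ and $r'$ is taken an even number of times. So is every value of $i$ other than $1$ and $2$, each of which is taken an odd number of times. Write $\#$ for the number of distinct values of a sequence, and define nonnegative integers by
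\[
\#a=h-e_a,\qquad\#i=h+1-e_i,\qquad\#j=h-e_j,\qquad\#j'=h-e_{j'} .
\]
Call a value shared if it is taken by both $j$ and $j'$, and let $o$ be the number of shared values. Since $i$ takes the value $1$ an odd number of times, (P3) gives $o\ge1$. Put $\chi=e_a+e_i+e_j+e_{j'}+o$, so that $1\le\chi\le5h$.

\step{Step 2: The number of latent factors in a term.}
We claim that
\begin{equation}\label{key}
\#r\le e_j+o+e_i .
\end{equation}
We build a graph whose vertices are the values of $r$ and one extra vertex $*$.

For each value of $j$, join by a path the values of $r$ which occur with it. Each pair $(j_t,r_t)$ occurs at least twice, so there are at most $h$ distinct pairs. This uses at most $h-\#j=e_j$ edges. For each shared value, join its path to $*$. This uses $o$ edges.

Now consider a value of $i$ which occupies $d$ slots. Put in one group those slots whose $j_t$ is shared, and group the others according to $j_t$. Within a group, the values $r_t$ are already connected. By (P3), the groups of the second kind have even size. If the value of $i$ is not $1$ or $2$, then $d$ is even and there are at most $d/2$ groups. If it is $1$ or $2$, the group of the first kind is not empty and there are at most $(d+1)/2$ groups. We link the groups of each value of $i$ by a path. In total, this uses at most $h+1-\#i=e_i$ edges.

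If $\xi_t$ and $\xi_{t'}$ have a common factor, then $r_t$ and $r_{t'}$ are now connected. If $\xi_t$ has a factor in common with $\xi_0$, then $r_t$ is connected to $*$. By (P2), the graph is connected. It has $\#r+1$ vertices, which proves \eqref{key}.

Since also $\#r\le h$, we obtain $\#r\le e_j+\mu$ and $\#r'\le e_{j'}+\mu$, where $\mu=(o+e_i)\wedge h$.

\step{Step 3: The size of a term.}
Call a slot $t$ regular if $i_t\notin\{1,2\}$, if neither $j_t$ nor $j'_t$ is shared, and if each of $a_t,i_t,j_t,j'_t$ occurs exactly twice in its own sequence. An even multiplicity $d\ge4$ satisfies $d\le4(d/2-1)$. There are thus at most $4\chi+2\le6\chi$ irregular slots.

A regular slot $t$ has a mate $t_a$ with the same value of $a$, and a mate $t_i$ with the same value of $i$. By (P3), $t_i$ has the same values of $j$ and $j'$ as $t$. By (P1), both mates have the same values of $r$ and $r'$ as $t$. Only the two mates have a factor in common with $\xi_t$.

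Join each regular slot to its mates, and call the resulting components chains. The sequences $r$ and $r'$ are constant on each chain. By (P2), every chain contains an irregular slot, so there are $n_{\rm ch}\le6\chi\wedge N$ chains.

Write the cumulant as a sum over the partitions $\mathcal P$ of $\{0,\ldots,N\}$ of products of moments, with coefficients $\pm(|\mathcal P|-1)!$. A partition which separates a regular slot from one of its mates contributes zero, since some sign then occurs exactly once in a block. For the other partitions, the absolute values of the coefficients sum to at most $(n_{\rm ch}+1)^{n_{\rm ch}}$. Each product of moments is at most $\{s/(2p)\}^{\#j}$. Hence
\[
|\kappa(i,a,j,r)|\le(2N)^{6\chi}\{s/(2p)\}^{\#j}.
\]
In the Gaussian moment in \eqref{bigsum}, the entries attached to regular slots occur exactly twice and contribute $1$. At most $12\chi\wedge2N$ factors remain, so this moment is at most $(2N)^{6\chi}$.

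\step{Step 4: The number of terms.}
The pattern of a term records the equalities within each of $a$, $i$, $r$, $r'$ and the concatenated sequence $(j,j')$, together with the slots where $i$ equals $1$ and those where it equals $2$. Fix $e_a,e_i,e_j,e_{j'}$ and $o$.

The pattern of $a$ is obtained from a perfect matching by $e_a$ mergers of blocks. This leaves at most $(N-1)!!\,N^{2e_a}$ choices. The pattern of $i$ is obtained by choosing one slot for each of $1$ and $2$, matching the others, and making $e_i$ mergers. This leaves at most $N(N-1)!!\,N^{2e_i}$ choices. There are at most $(2N)^{6\chi}$ sets of irregular slots.

These choices determine the chains, and the pattern of $(j,j')$ on the regular slots and their mates $t_i$. There remain at most $(2N)^{12\chi}$ choices for $(j,j')$, and as many for $(r,r')$. Since $\{(N-1)!!\}^2\le N!$, the nonzero terms have at most $N!\,(2N)^{33\chi}$ patterns. Each pattern corresponds to at most
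\[
n^{h-1-e_i}\,q^{h-e_a}\,p^{\#j+\#j'-o}\,R^{\#r+\#r'}
\]
terms.

\step{Step 5: Summation.}
Put $\vartheta=n\Delta^4/(qR^2)$. By Steps 2 to 4, the terms of \eqref{bigsum} with given $e_a,e_i,e_j,e_{j'},o$ sum to at most
\[
N!\,(2N)^{51\chi}\,2^\chi\,\frac{\vartheta^h}{n}\,\Phi,\qquad
\Phi=q^{-e_a}\Bigl(\frac Rs\Bigr)^{e_j+e_{j'}}\frac{R^{2\mu}}{n^{e_i}p^{o}} .
\]
At most $5^\chi$ choices of these five integers have sum $\chi$. As $4\le2N\le2L$, we get
\[
n\mathcal T\le\sum_{1\le h\le L/2}\vartheta^h\sum_{\chi=1}^{5h}(2L)^{54\chi}\max\Phi,
\]
where the maximum is taken for given $h$ and $\chi$. We take $C=272$.

In case a), let $d_0=\min(R^2,p,n)$. Then $\Phi\le(R^2/d_0)^\mu\le(R^2/d_0)^h$, so $\vartheta^h\Phi\le(2L)^{-272h}$. This gives $n\mathcal T\le2\sum_{h\ge1}(2L)^{-2h}\le1$.

In case b), $\vartheta\le1$, and $\Phi\le(2L)^{-C\chi}$ because $\mu\le o+e_i$ and $q\ge s/R$. This gives $n\mathcal T\le(L/2)\sum_{\chi\ge1}(2L)^{-\chi}\le1$. \qed

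\head{E. Proof of Proposition~\ref{prop:dim}}

\medskip
With probability at least $1-2e^{-n/2}$, the $n$ singular values of $\bE$ are within $2\sqrt n$ of $\sqrt q$. Those of $\bY$ then lie between $(1-3\sqrt c)\sqrt q$ and $(1+3\sqrt c)\sqrt q$. We measure log-likelihoods relative to that of the standard Gaussian law.

A mixture density is at most the largest of its components. The log-likelihood of a model of total rank $r=\sum_kR_k$ is therefore at most $(\|\bY\|_F^2-\|\bY-B\|_F^2)/2$ for some matrix $B$ of rank at most $r$, and hence at most $r\|\bY\|^2/2$. Since $D\ge rq$, the penalized log-likelihood is at most $-rq\{a-(1+3\sqrt c)^2/2\}$.

The model with one class and one predictor has $D=q$. Its maximal log-likelihood is $\|\bY^\top u\|^2/2$, where $u$ is the normalized column of $\bX$. Its penalized log-likelihood is thus at least $-q\{a-(1-3\sqrt c)^2/2\}$. If $c$ is small enough in terms of $a_0$, this exceeds the previous bound for all $r\ge2$ and $a\ge a_0$. The selected model has total rank $1$, and so it has one class. \qed

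\end{document}
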